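\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{xspace}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem*{example}{Example}
\newtheorem*{remark}{Remark}

\newcommand{\maxminm}{$\max$-m\xspace}
\newcommand{\minr}{$\min$-R\xspace}
\newcommand{\Prod}{\mathit{Prod}}
\newcommand{\Capa}{\mathit{Cap}}
\newcommand{\Pow}{\mathit{Pow}}
\newcommand{\Or}{\mathcal{O}}

\begin{document}

\title{Balancing the sources of a smartgrid network: approximation schemes
without rounding for tree topologies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A distribution network made of sources, switches and consumers is configured by
orienting its links, and the orientation determines the load of every source.
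For tree networks, Barth, Mautor, Watel and Weisser gave an FPTAS for maximizing
the minimum load, and a fully polynomial scheme with additive error for
minimizing the gap between the extreme loads. We give a short, self-contained
proof of their theorem, with a smaller bound on the running time. Instead of
rounding the flow, we allow each node to waste a small fraction of what it
receives. The values that can cross a link then form a union of few intervals,
and one pass over the tree solves the relaxed problem exactly. Removing the
waste can only decrease the flow, so the returned orientation respects every
capacity.
\end{abstract}

\textit{Approximability, Electrical network flow, Tree topology, Dynamic
programming}

\section{Introduction}

An electrical network fed by several sources copes better with failures when the
sources work at similar fractions of their capacities. These fractions are called
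the loads. In the model of \cite{Barth2021,Barth2022,Barth2023}, the operator
chooses only the direction of each link. The flow follows from that choice,
because every node draws equal amounts from its entering links.

Deciding whether some orientation meets the demands within the capacities is
NP-complete in general \cite{Barth2021} and polynomial on trees
\cite{Barth2022}. Barth, Mautor, Watel and Weisser \cite{Barth2023} then studied
how well the loads can be balanced on a tree. They showed that maximizing the
minimum load (\maxminm) and minimizing the difference between the extreme loads
(\minr) are NP-hard, and that \minr has no useful relative approximation unless
P${}={}$NP. Their main result \cite[Theorem~5]{Barth2023} is that, on trees,
\maxminm can be solved with relative error $\varepsilon'$, and both problems with
additive error $\varepsilon'$, in $O(n^7\Phi^7)$ operations, where
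$\Phi=(n^3\log n+n^2\log\Pi)/\varepsilon'$. Here $n$ is the number of nodes and
$\Pi$ is the total demand.

Their proof, the only one we know of, rounds the flow in the spirit of Ibarra and
Kim \cite{Ibarra1975}. A flow rounded down may respect a capacity that the true
flow exceeds, so both flows are carried through the tree. For each rounded value
one optimizes the true value, by two nested dynamic programs built around an
order-dependent rounded sum.

This paper proves the same theorem with a single flow and no rounding. We relax
the conservation law: a node may receive up to $\rho$ times what it needs, where
$\rho$ is slightly larger than $1$. This has two effects. First, a relaxed flow
dominates the true flow and stays close to it, so it certifies both feasibility
and quality. Second, the attainable values come in intervals $[y,\rho y]$, and
any union of such intervals has few components in the relevant range. We can
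therefore compute \emph{all} the attainable values. As nothing is discarded or
optimized along the way, the recurrence is a transcription of the constraint at
one node.

Several ingredients come from earlier work. As in \cite{Barth2022,Barth2023}, we
summarize a subtree once for each direction of the link above it. As in
\cite{Barth2023}, we count the entering arcs of a node and we try a list of
bounds on the loads. Storing the table of a tree dynamic program as a few
intervals is an idea used by Ito et al.\ \cite{Ito2012} for tree partitioning.
Diao, Liu and Dai \cite{Diao2017} observed that subset sum becomes easy when its
items are wide enough intervals. Our contribution is the relaxation that brings
such intervals into the present problem. No result of these papers is used in
the proofs.

Section~\ref{sec:model} recalls the model. Section~\ref{sec:approx} introduces
the relaxation, solves it, and ends with the theorem.

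\section{Model}
\label{sec:model}

The network is a tree $T=(V,E)$ with $n$ nodes, partitioned into \emph{sources}
$S$, \emph{switches} $W$ and \emph{sinks} $P$. A source $s$ has a positive integer
production $\Prod(s)$, a switch $w$ has a capacity $\Capa(w)\in\mathbb{N}$, and a
sink $p$ has a demand $\Pow(p)\in\mathbb{N}$. Nodes of any type may be leaves or
internal nodes. We put $\Pow(v)=0$ for $v\notin P$ and
$\Pi=\max(1,\sum_{p\in P}\Pow(p))$. We also put $\sigma_v=1$ if $v\in S$ and
$\sigma_v=0$ otherwise.

\subsection{Flow and feasible orientations}

Given an orientation $\Or$ of the edges, let $\Gamma^+(v)$ be the set of
successors of $v$ and $d^-(v)$ its in-degree. The node $v$ has
$k_v=d^-(v)+\sigma_v$ suppliers, a source being one of its own suppliers. Each of
them provides the same amount $F_\Or(v)$.

\begin{definition}
An orientation $\Or$ satisfies the \emph{demand constraints} if $k_v\ge1$ for all
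$v$. Its \emph{flow} is then defined, in reverse topological order, by
\begin{equation}\label{eq:flow}
k_v\,F_\Or(v)=\Pow(v)+\sum_{w\in\Gamma^+(v)}F_\Or(w).
\end{equation}
The orientation is \emph{feasible} if it also satisfies the \emph{capacity
constraints}: $k_vF_\Or(v)\le\Capa(v)$ for $v\in W$, and $F_\Or(v)\le\Prod(v)$
for $v\in S$.
\end{definition}

\begin{lemma}\label{lem:range}
If $\Or$ satisfies the demand constraints, all values of $F_\Or$ belong to
$\Omega=\{0\}\cup[2^{-n},\Pi]$.
\end{lemma}
\begin{proof}
Unfolding \eqref{eq:flow} gives $F_\Or(v)=\sum_p\Pow(p)/K_p$. Here $p$ ranges
over the sinks reachable from $v$, and $K_p$ is the product of the $k_u$ along the
path from $v$ to $p$, ends included. Since $1\le k_u\le2^{d^-(u)}$ and the
in-degrees sum to $n-1$, we have $1\le K_p\le2^n$.
\end{proof}

\subsection{Optimization problems}

The \emph{load} of a source $s$ is $F_\Or(s)/\Prod(s)$. We write $m(\Or)$ and
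$M(\Or)$ for the smallest and the largest load.

\begin{problem}[\maxminm]
Find a feasible orientation of $T$ maximizing $m(\Or)$.
\end{problem}

\begin{problem}[\minr]
Find a feasible orientation of $T$ minimizing the \emph{load reserve}
$R(\Or)=M(\Or)-m(\Or)$.
\end{problem}

The optimal values are denoted by $m^*$ and $R^*$.

\section{Approximability of \maxminm and \minr}
\label{sec:approx}

Fix $\varepsilon\in(0,\frac12]$ with $1/\varepsilon$ an integer, and let
\[
\rho=1+\frac{\varepsilon}{n},\qquad I=[1,\rho],\qquad
N=\frac{n\,(n+\log\Pi)}{\varepsilon}.
\]
Arithmetic on sets of reals is elementwise: $X+Y=\{x+y : x\in X,\ y\in Y\}$, and
likewise for differences and products. In particular,
\begin{equation}\label{eq:distrib}
I\cdot a=[a,\rho a]\quad\text{and}\quad I\cdot(a+b)=I\cdot a+I\cdot b
\qquad\text{for all reals }a,b\ge0.
\end{equation}
An interval may be open or closed at either end, and may be a single point.

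\subsection{Relaxing the flow and bounding the error}

A \emph{window} is an interval $[\lambda,\mu]\subseteq[0,1]$ with rational ends,
in which we would like the loads to lie. Given a window, let $B_v(k)$ be the set
of values allowed at a node $v$ with $k$ suppliers: $B_v(0)=\emptyset$ and, for
$k\ge1$,
\[
B_v(k)=
\begin{cases}
\Omega\cap[\lambda\Prod(v),\,\mu\Prod(v)] & \text{if } v\in S,\\
\Omega\cap[0,\,\Capa(v)/k] & \text{if } v\in W,\\
\Omega & \text{if } v\in P.
\end{cases}
\]

\begin{definition}
A \emph{relaxed solution} for the window is an orientation $\Or$ together with
reals $(x_v)_{v\in V}$ such that every node $v$ satisfies
\begin{equation}\label{eq:relaxed}
x_v\in B_v(k_v)\qquad\text{and}\qquad
k_v\,x_v\in I\cdot\Big(\Pow(v)+\sum_{w\in\Gamma^+(v)}x_w\Big).
\end{equation}
The window is \emph{solvable} if it has a relaxed solution.
\end{definition}

\begin{lemma}\label{lem:error}
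\begin{enumerate}
\item[(a)] A window containing all the loads of a feasible orientation is
solvable.
\item[(b)] If $(\Or,x)$ is a relaxed solution for $[\lambda,\mu]$, then $\Or$ is
feasible and its loads lie in $[(1-\varepsilon)\lambda,\mu]$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), take for $x$ the flow of the orientation and use Lemma~\ref{lem:range}.

For (b), the demand constraints hold because $B_v(0)=\emptyset$. Let $h(v)\le n$
be the number of nodes of a longest directed path starting at $v$. Then
\[
F_\Or(v)\le x_v\le\rho^{h(v)}F_\Or(v).
\]
Indeed, if this holds for the successors of $v$, the sum in parentheses in
\eqref{eq:relaxed} lies between $k_vF_\Or(v)$ and $\rho^{h(v)-1}k_vF_\Or(v)$, so it
holds for $v$. The left inequality shows that the switch capacities are respected
and that the loads are at most $\mu\le1$. The right one shows that the loads are
at least $\rho^{-n}\lambda\ge(1-\varepsilon/n)^n\lambda\ge(1-\varepsilon)\lambda$.
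\end{proof}

\subsection{Computing a relaxed solution in polynomial time}

The relaxed problem is tractable for the following reason.

\begin{lemma}\label{lem:few}
For every $Y\subseteq\mathbb{R}$ and every $b\le2nΠ$, the intersection of
$I\cdot Y$ with $\{0\}\cup[2^{-n},b]$ is a union of $O(N)$ intervals.
\end{lemma}
\begin{proof}
If a connected component of $I\cdot Y$ meets $[2^{-n},b]$, it contains an
interval $[y,\rho y]$ that does so. It therefore contains an integer power of
$\rho$ lying in $[2^{-n-1},4n\Pi]$. As $\ln\rho\ge\varepsilon/(2n)$, there are
$O(N)$ such powers, hence $O(N)$ such components.
\end{proof}

\subsubsection{The sets $D_v$ and $U_v$}

Fix a window. Root $T$ at any node $r$, and give $r$ a fictive parent. Let $T_v$
be the subtree rooted at $v$.

\begin{definition}
Let $u$ be the parent of $v\in V$. A \emph{partial solution at $v$} orients
$[u,v]$ and the edges of $T_v$, and gives a value $x_u\in\Omega$ to $u$ and values
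to the nodes of $T_v$, so that \eqref{eq:relaxed} holds at every node of $T_v$. It
is \emph{downward} if it uses the arc $(u,v)$, and \emph{upward} otherwise. We set
\begin{align*}
D_v&=I\cdot\{x_v : \text{downward partial solutions at } v\},\\
U_v&=\{x_u : \text{upward partial solutions at } v\}.
\end{align*}
\end{definition}

A successor of value $0$ has no effect on \eqref{eq:relaxed}. Hence the window is
solvable if and only if $0\in U_r$.

Let $w_1,\dots,w_c$ be the children of $v$, with $c=0$ for a leaf. Take any
partition of $\mathbb{R}$ into intervals, called \emph{cells}, such that each
$U_{w_i}$ is a union of cells. For a cell $C$, an index $0\le j\le c$ and an
integer $d$, let
\[
A_j(C,d)=\bigcup_J\Big(I\cdot\Pow(v)+\sum_{i\le j,\ i\notin J}D_{w_i}\Big),
\]
where $J$ ranges over the subsets of size $d$ of
$\{i\le j : C\subseteq U_{w_i}\}$.

\begin{lemma}\label{lem:rec}
Write $k=d+\sigma_v$. With unions over all cells $C$ and all $0\le d\le c$,
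\begin{align}
D_v&=I\cdot\bigcup_{C,d}\Big(C\cap B_v(k+1)\cap\tfrac{1}{k+1}\,A_c(C,d)\Big),
\label{eq:D}\\
U_v&=\Omega\cap\Big(\tfrac1\rho\,I\cdot\bigcup_{C,d}
\big(k\cdot(C\cap B_v(k))-A_c(C,d)\big)\Big).\label{eq:U}
\end{align}
\end{lemma}
\begin{proof}
Fix a value $x_v\in C\cap\Omega$, and fix the set $J$ of indices $i$ such that
$[v,w_i]$ points to $v$. The subtrees $T_{w_i}$ can then be completed
independently of each other. For $i\in J$, a completion exists if and only if
$x_v\in U_{w_i}$, that is, $C\subseteq U_{w_i}$. For $i\notin J$, the constraints
in $T_{w_i}$ do not involve $x_v$, and the union of $I\cdot x_{w_i}$ over all
completions is $D_{w_i}$. By \eqref{eq:distrib}, $A_c(C,d)$ is thus the union of
the intervals
\[
I\cdot\Big(\Pow(v)+\sum_{i\notin J}x_{w_i}\Big)
\]
over all $J$ of size $d$ and all completions of the subtrees.

It remains to impose \eqref{eq:relaxed} at $v$. In the downward case $k_v=k+1$,
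and the condition can be met if and only if $x_v\in B_v(k+1)$ and
$(k+1)x_v\in A_c(C,d)$. This gives \eqref{eq:D}. In the upward case $k_v=k$ and the
parent $u$ is one more successor. By \eqref{eq:distrib}, the condition can be met
if and only if $x_v\in B_v(k)$ and $kx_v\in A_c(C,d)+I\cdot x_u$. The inverses of
the elements of $I$ form $\frac1\rho I$, so the last relation reads
$x_u\in\frac1\rho I\cdot(kx_v-A_c(C,d))$. This gives \eqref{eq:U}.
\end{proof}

\begin{example}
We borrow the data of an example of \cite{Barth2023}. The window is $[0.2,0.5]$,
and a switch $v$ of capacity $35$ has two children, both leaves: a source $s$ of
production $20$ and a sink $p$ of demand $15$. Suppose that $\Pi\ge20$ and
$\rho\le1.1$. Then $D_s=U_p=\emptyset$, $U_s=[4/\rho,10]$ and $D_p=[15,15\rho^2]$.
Lemma~\ref{lem:rec} gives $U_v=\emptyset$ and $D_v=[7.5,7.5\rho^3]$: the parent of
$v$ has to provide half of the demand.
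\end{example}

\subsubsection{Complexity of the computation}

\begin{lemma}\label{lem:time}
One can decide whether a window is solvable in $O(n^3N^3\log N)$ arithmetic
operations and comparisons. If it is, $n-1$ further runs give the orientation of a
relaxed solution. All numbers have length polynomial in $1/\varepsilon$ and in the
encoding lengths of the instance and of the window.
\end{lemma}
\begin{proof}
By their definitions and \eqref{eq:distrib}, the sets $D_v$ and $A_j(C,d)$ have
the form $I\cdot Y$, where each element of $Y$ is a sum of at most $n$ elements of
$\Omega$. So they lie in $\{0\}\cup[2^{-n},2n\Pi]$. By \eqref{eq:U}, $U_v$ has the
form $\Omega\cap(I\cdot Y)$. By Lemma~\ref{lem:few}, each of these sets can be
stored as a sorted list of $O(N)$ maximal intervals. The sum, difference, union
or intersection of two such lists costs $O(N^2\log N)$: combine the intervals in
pairs, sort and merge.

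We process the nodes from the leaves to the root. At a node with $c$ children, the
cells are the endpoints of the intervals of the $U_{w_i}$ and the open intervals
that remain when these points are removed from $\mathbb{R}$. There are $O((c+1)N)$
cells. For each cell $C$, we start from $A_0(C,0)=I\cdot\Pow(v)$ and
$A_0(C,d)=\emptyset$ for $d\ne0$. Separating the cases $j\notin J$ and $j\in J$
gives
\[
A_j(C,d)=\big(A_{j-1}(C,d)+D_{w_j}\big)\ \cup\
\begin{cases}
A_{j-1}(C,d-1)&\text{if }C\subseteq U_{w_j},\\
\emptyset&\text{otherwise.}
\end{cases}
\]
We then evaluate the terms of \eqref{eq:D} and \eqref{eq:U}. This makes
$O((c+1)^2)$ list operations per cell, followed by one sort for each of the two
unions. The node thus costs $O((c+1)^3N^3\log N)$. The numbers $c+1$ sum to
$2n-1$, which gives the bound.

To forbid the downward or the upward direction of the edge above a node $w$, we
replace $D_w$ or $U_w$ by $\emptyset$. The same recurrences, with the same bounds,
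then describe the solutions obeying all such prohibitions. We can therefore fix
the $n-1$ edges one by one, keeping the window solvable, with one run per edge.

Finally, write $\rho=(q+1)/q$, where $q=n/\varepsilon$ is an integer. The
endpoints of $\Omega$, $I\cdot\Pow(v)$ and $B_v(k)$ for $k\le n+1$ have a common
denominator, namely $2^n(n+1)!\,q$ times the denominators of $\lambda$ and $\mu$.
By \eqref{eq:D} and \eqref{eq:U}, we keep a common denominator for all endpoints if
we multiply it by $(n+1)!\,q(q+1)$ at each node. All finite endpoints are
$O(n\Pi)$ in absolute value, so their lengths are polynomial.
\end{proof}

\subsection{Main result}

\begin{theorem}\label{thm:main}
Given a tree network and a rational $\varepsilon'\in(0,1)$, one can either certify
that no orientation is feasible, or compute feasible orientations $\Or_1$ and
$\Or_2$ such that
\[
m(\Or_1)\ge(1-\varepsilon')\,m^*\ge m^*-\varepsilon'
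\qquad\text{and}\qquad
R(\Or_2)\le R^*+\varepsilon'.
\]
This takes $O(n^3N^5\log N)$ operations, where $N=O(n(n+\log\Pi)/\varepsilon')$, on
numbers of length polynomial in the input size and $1/\varepsilon'$. Hence, on
trees, \maxminm has an FPTAS, and both \maxminm and \minr have a fully polynomial
scheme with additive error.
\end{theorem}
\begin{proof}
Let $\varepsilon=1/\lceil3/\varepsilon'\rceil$. By Lemma~\ref{lem:error}, a
feasible orientation exists if and only if $[0,1]$ is solvable. Suppose that it is.

For \maxminm, we test the windows $[\lambda,1]$, where $\lambda\le1$ is either $0$
or of the form $2^{-n}\rho^i/\Prod(s)$ with $s\in S$, $i\in\mathbb{N}$ and
$2^{-n}\rho^i\le\Pi$. By Lemma~\ref{lem:range}, one of these values lies in
$[m^*/\rho,m^*]$, and its window is solvable by Lemma~\ref{lem:error}(a). Let
$\Or_1$ come from the solvable window with the largest $\lambda$. By
Lemma~\ref{lem:error}(b), $\Or_1$ is feasible and
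\[
m(\Or_1)\ge(1-\varepsilon)\,m^*/\rho\ge(1-2\varepsilon)\,m^*
\ge(1-\varepsilon')\,m^*.
\]
The additive bound follows from $m^*\le1$.

For \minr, we test the windows whose ends are multiples of $\varepsilon$. One of
them has width at most $R^*+2\varepsilon$ and contains the loads of an optimal
orientation, so it is solvable. Let $\Or_2$ come from a narrowest solvable window
$[\lambda,\mu]$ of this list. Then $\Or_2$ is feasible and
\[
R(\Or_2)\le\mu-(1-\varepsilon)\lambda\le R^*+3\varepsilon\le R^*+\varepsilon'.
\]

In all, the algorithm of Lemma~\ref{lem:time} is run
$O(nN+\varepsilon^{-2})=O(N^2)$ times, on windows of polynomial encoding length.
\end{proof}

\begin{remark}
With $\Phi$ as in the introduction, $N=O(\Phi/n)$. The number of operations is
therefore $O(\Phi^5\log\Phi)$, within the bound $O(n^7\Phi^7)$ of
\cite{Barth2023}, which also counts arithmetic operations at unit cost.
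\end{remark}

\section{Conclusion}

The approximation schemes of \cite{Barth2023} follow from solving exactly a
problem in which every node may waste a little power. The error of the relaxation
is bounded once, in Lemma~\ref{lem:error}, independently of the algorithm. The
tables are small because a bounded range contains few powers of $\rho$. We did not
try to optimize the exponents. For instance, enlarging a window keeps it solvable,
so the enumerations in Theorem~\ref{thm:main} could be replaced by binary searches.

\end{document}
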